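# GAUSSIAN LIMITS AND ASYMPTOTIC MINIMAXITY FOR BOUNDED LOSSES UNDER NONANTICIPATING CONTAMINATION

Claude

*Autonomous unpublished manuscript*

Let $M$ dominated convex hypotheses be contaminated at rate $\gamma$, and let the law of each of $N$ observations be chosen from the true contaminated hypothesis in the light of the earlier observations. For every loss with values in $[0,1]$, the minimax risk lies within $CM^2(N\gamma)^{-1/21}$ of the value of a Gaussian control problem, which involves the model only through Hellinger affinities. No smoothness, contiguity or Lindeberg condition is imposed. For i.i.d. contamination a Gaussian lower bound is proved. For smooth families with shrinking neighborhoods and nonanticipating contamination, the exact local asymptotic minimax risk follows, in every dimension and for every bounded, uniformly continuous loss.

*AMS 2020 subject classifications.* Primary 62F35, 62B15; secondary 62C20, 93E20.

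*Key words and phrases.* Local asymptotic minimax risk, limits of experiments, capacities, Hellinger affinity, nonlinear heat equation.

## 1. Introduction.

Rieder [18] carried the local asymptotic minimax theorem of Hájek [7] and Le Cam over to shrinking $\epsilon$-contamination and total variation neighborhoods. His model is a smooth family with one real parameter. His risk is the larger of two tail probabilities, which reduces estimation to testing between two neighborhoods, and he doubted that the method would reach other losses. Later work on general losses mainly concerns asymptotically linear estimators; see [11] and [19, Remark 5.1].

What is missing is a counterpart of the Gaussian limit experiment, which in the classical theory serves all losses at once. No ordinary experiment on the same parameter set can do this. One neighborhood may overlap two others that remain distinguishable from each other, and three probability measures cannot behave in this way.

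We obtain a counterpart from two ideas. First, the capacities are multiplied by iteration, so that the contamination may depend on the past but not on the future. The limit is then a Gaussian experiment whose information matrix is steered by nature. Second, the contamination takes over the role of the regularity conditions. A limit of product experiments may have a Poisson component [14], which such conditions are designed to exclude. But this component is carried by few observations, and nature can bury it under a negligible share of its outliers.

Accordingly, for finitely many dominated convex hypotheses, the risks of all bounded decision problems are approximated by Gaussian ones as soon as the expected number of outliers is large (Theorem 4.1). The error bound is uniform in the sample space, the hypotheses and the loss, and the condition on the outliers cannot be dropped. The result extends to families with small Hellinger nets (Theorem 4.1 A). A Gaussian lower bound, also free of regularity conditions, holds already for i.i.d. contamination (Theorem 4.2). For Rieder's neighborhoods of a smooth family in any dimension, we identify the local asymptotic minimax risk under nonanticipating contamination for every bounded, uniformly continuous loss (Theorem 4.3).

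Two hypotheses with a least favorable pair are treated by Huber [8] and Huber and Strassen [9]. Buja [3] compares experiments with several neighborhoods through their upper Bayes risks. For linear functionals over arbitrary convex models, [10] and [17] determine minimax risks up to constant factors. Nonanticipating choices from convex hypotheses occur in [2], and the recursion in Lemma 3.1 is a fixed sample version of that of Fauß, Zoubir and Poor [6]. The limit combines Nisio's semigroup [15], familiar from Peng's $G$-normal distribution [16], with the concavification used in games with incomplete information [1], [4]. Comparing two recursions by smoothing their solutions is Krylov's method [12]. The main new step is Lemma 3.4, which replaces the moment conditions of such central limit theorems.

The exact results concern nonanticipating contamination. Under independent contamination, as in [18], Theorems 4.1 and 4.2 give an upper and a lower bound. These agree for two hypotheses, but for three the upper bound can be strict. No attempt is made to optimize the exponent $1/21$.

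## 2. The model.

Let $(\Omega,\mathscr B)$ be countably generated, and let $\mathscr M$ be the set of its probability measures. Let $\mathscr P_1,\dots,\mathscr P_M\subset\mathscr M$, $M\ge2$, be nonempty convex sets dominated by a $\sigma$-finite measure $\mu$. For $0<\gamma<1$ and sample size $N$ put

$$\mathscr Q_i=\{(1-\gamma)P+\gamma H\mid P\in\mathscr P_i,\ H\in\mathscr M\},\qquad m=N\gamma. \tag{2.1}$$

This includes the neighborhoods of [18],

$$\mathscr U_{\epsilon,\delta}(P)=\{Q\in\mathscr M\mid Q\ge(1-\epsilon)P-\delta\ \text{ on }\mathscr B\},\qquad 0<\epsilon+\delta<1. \tag{2.2}$$

Indeed, $Q$ belongs to (2.2) if and only if $Q\wedge(1-\epsilon)P$ has mass at least $1-\epsilon-\delta$. So we may take $\gamma=\epsilon+\delta$ and $\mathscr P=\{P'\in\mathscr M\mid(1-\gamma)P'\le(1-\epsilon)P\}$.

For $\mathscr Q\subset\mathscr M$, let $\mathscr W^N(\mathscr Q)$ consist of the laws on $\Omega^N$ that are built from Markov kernels $Q(dx_n\mid x_1,\dots,x_{n-1})$ with values in $\mathscr Q$. We call these laws *nonanticipating*. They include all products of elements of $\mathscr Q$. In (2.1), both $P$ and $H$ may depend on the past.

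A decision problem consists of a measurable space $D$ and measurable losses $L_i:D\to[0,1]$. For a randomized procedure $T$ and $\pi\in[0,\infty)^M$, define

$$r_i(T)=\sup_{W\in\mathscr W^N(\mathscr Q_i)}E_WL_i(T),\qquad R_N(\pi)=\inf_T\sum_i\pi_ir_i(T). \tag{2.3}$$

In particular, $R_0(\pi)=\inf_d\sum_i\pi_iL_i(d)$. Write $|\pi|=\sum_i|\pi_i|$. Each $r_i$ is convex under mixing of procedures, so separation in $\mathbb R^M$ gives

$$\inf_T\max_i\,(r_i(T)-a_i)=\max_{|\pi|=1}\,(R_N(\pi)-\langle\pi,a\rangle),\qquad a\in\mathbb R^M. \tag{2.4}$$

Let $\mathscr V$ be the class of concave, positively homogeneous functions on $[0,\infty)^M$ that satisfy

$$V(\pi)-V(\pi')\le|(\pi-\pi')^+|. \tag{2.5}$$

Every $R_n$ belongs to $\mathscr V$. Products, roots and exponentials of vectors are taken coordinatewise.

A *selection* is a tuple $Q=(Q_1,\dots,Q_M)$ with $Q_i\in\mathscr Q_i$. If $q$ is its vector of densities with respect to a dominating measure $\nu$, put

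$$A_QV(\pi)=\int V(\pi q)\,d\nu,\qquad \Gamma(Q)_{ij}=4N\int\sqrt{q_iq_j}\,d\nu. \tag{2.6}$$

Let $\mathscr C_N$ be the set of all matrices $\Gamma(Q)$. For any positive semidefinite $\Gamma$, put

$$A^\Gamma_tV(\pi)=E\,V\big(\pi\exp(\xi-\tfrac t2\operatorname{diag}\Gamma)\big),\qquad \xi\sim\mathscr N(0,t\Gamma). \tag{2.7}$$

Thus $A_t^\Gamma R_0$ is the Bayes risk in a Gaussian shift experiment whose $M$ means have Gram matrix $t\Gamma$. For $t=1$ and $\Gamma=\Gamma(Q)$, the means are the signals $2\sqrt{Nq_i}$, observed in white noise.

The operators (2.6) and (2.7) commute and preserve $\mathscr V$. They fix linear functions and decrease concave homogeneous ones. On homogeneous functions, $A_t^\Gamma$ depends only on the distances between the means.

Now let $\mathscr C$ be a nonempty set of positive semidefinite matrices. A family $(U_t)_{t\in\mathbb R}$ of nonnegative, concave, positively homogeneous functions is a *supersolution* if

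$$U_t\ge R_0\quad(t\le0),\qquad U_{t+s}\ge A_s^\Gamma U_t\quad(t\in\mathbb R,\ s\ge0,\ \Gamma\in\mathscr C). \tag{2.8}$$

The constant family $R_0$ is one. The pointwise infimum $(V^{\mathscr C}_t)$ of all supersolutions is again one. We call $V_1^{\mathscr C}$ the *Gaussian value*.

Two descriptions explain this definition. Let $\bar A_sV$ be the least concave majorant of $\sup_{\Gamma\in\mathscr C}A_s^\Gamma V$. Then

$$V_t^{\mathscr C}=\sup_{s_1+\dots+s_n=t}\bar A_{s_1}\cdots\bar A_{s_n}R_0,\qquad t>0.$$

Indeed, every supersolution dominates these products. They increase under refinement, so their supremum is concave and satisfies (2.8). In the corresponding game nature knows the true index and the past. In each period it announces a matrix $\Gamma\in\mathscr C$, possibly with a further message, and the Gaussian shift with that matrix is then observed.

Alternatively, for positive semidefinite $B$ with $B\mathbf 1=0$, put

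$$G_{\mathscr C}(B)=\inf_{\Gamma\in\mathscr C}\tfrac12\operatorname{tr}(B\Gamma). \tag{2.9}$$

The infinitesimal form of (2.8) is

$$\partial_tU+G_{\mathscr C}\big((-\pi_i\pi_j\,\partial_i\partial_jU)_{ij}\big)\ge0.$$

So $V^{\mathscr C}$ is the least concave supersolution of a nonlinear heat equation. The proofs use only (2.8) and (2.9).

## 3. Technicalities.

Throughout, $C$ denotes an absolute constant that may change from line to line. Inequalities between continuous homogeneous functions need only be checked at strictly positive $\pi$ with $|\pi|=1$.

The first lemma gives a recursion for the risks. It also bounds the value of additional observations, a question studied for ordinary experiments in [13]. Put $SV=\sup_QA_QV$, the supremum running over all selections.

**LEMMA 3.1.** *We have $R_n=S^nR_0$. For $1\le r\le n$ and $|\pi|=1$,*

$$0\le R_n(\pi)-R_{n+r}(\pi)\le\Big(\frac{r\log M}{2n}\Big)^{1/2}. \tag{3.1}$$

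PROOF. A *strategy* picks, before each observation, one of finitely many selections as a measurable function of the past. Draw an index $\iota$ from $\pi$, and draw each observation from the $\iota$th component of the current selection. Let $\pi^{(k)}$ be the posterior after $k$ steps. If $Q$ is used at step $k$, then $V(\pi^{(k)})$ has conditional mean $A_QV(\pi^{(k-1)})$ given the past.

The Bayes risk $ER_0(\pi^{(n)})$ of a strategy is therefore at most $S^nR_0(\pi)$, and it can be brought arbitrarily close to this number. For the latter, note that all functions $A_QS^jR_0$ satisfy (2.5). Hence near maximizers $Q$ can be chosen constant on the cells of a fine finite partition of the simplex. Since the Bayes risk of a strategy is also at most $R_n(\pi)$, we get $R_n\ge S^nR_0$.

Conversely, given $a>0$, choose procedures $T_1,\dots,T_J$ for $n-1$ observations such that

$$\min_j\langle\pi',r(T_j)\rangle\le R_{n-1}(\pi')+a|\pi'|\qquad\text{for all }\pi'.$$

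Let $\lambda$ range over the measurable maps from $\Omega$ to the probability vectors in $\mathbb R^J$. These form a convex weak-star compact subset of $L^\infty(\mu)^J$. Put $f_i=\sum_j\lambda_jr_i(T_j)$. For $\mu$-dominated selections, the payoff $\sum_i\pi_i\int f_i\,dQ_i$ is affine in $\lambda$ and in $Q$, and continuous in $\lambda$. For such a payoff the minimum over $\lambda$ and the supremum over $Q$ may be interchanged [5]. So one $\lambda$ keeps it at most $SR_{n-1}(\pi)+a$ for all these selections.

Modify $\lambda$ on a null set so that each $f_i$ is everywhere at most its essential supremum. The bound then holds for arbitrary contaminating laws as well. After observing $x_1$, apply $T_j$ to the remaining observations with probability $\lambda_j(x_1)$. This shows $R_n\le SR_{n-1}$, and the first assertion follows.

For (3.1), take a strategy of length $n$. Let $I_k$ be the conditional mutual information of $\iota$ and $x_k$ given $x_1,\dots,x_{k-1}$. Then $\sum_kI_k\le\log M$. At the $r$ steps with the smallest $I_k$, insert a second observation $x_k'$ from the same selection, and ignore it in all later choices. This gives a strategy of length $n+r$.

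Given $(\iota,x)$, the $x'_k$ are independent, and the law of $x'_k$ depends only on $\iota,x_1,\dots,x_{k-1}$. Compare their joint law with the product of the predictive laws of the corresponding $x_k$, which does not involve $\iota$. The expected Kullback–Leibler divergence is the sum of the chosen $I_k$. Hence the conditional mutual information of $\iota$ and $x'$ given $x$ is at most $(r/n)\log M$. By Pinsker's inequality and (2.5), observing $x'$ lowers the Bayes risk by at most the right side of (3.1). Now take the supremum over strategies. □

Let $w$ be a strictly positive probability vector, and let $0<h\le1$. Call $b:[0,\infty)^M\to[0,\infty)$ *$(w,h)$-regular* if it is continuous, convex, positively homogeneous and smooth in the interior, if $b(\mathbf 1)=0$, and if

$$|\partial_ib|\le w_i,\qquad|\partial_i\partial_jb(\mathbf 1)|\le\frac{w_i}h,\qquad \sup_{[1/4,\,9/4]^M}|\partial_i\partial_j\partial_kb|\le\frac{40w_i}{h^2}. \tag{3.2}$$

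By symmetry of the derivatives, $w_i$ may be replaced by the least of the weights involved. The Hessian $B$ of $b$ at $\mathbf 1$ is positive semidefinite, and $B\mathbf 1=0$. With $b$ we associate the nonnegative homogeneous function

$$g(q)=2\sqrt q^{\,\top}B\sqrt q .$$

The generator of $A_t^\Gamma$ is $\mathscr L^\Gamma=\frac12\sum_{i,j}\Gamma_{ij}\pi_i\pi_j\partial_i\partial_j$. For standard normal $Z$ we have $E|e^{\sigma Z-\sigma^2/2}-1|\le\sigma$. Hence (2.5) gives

$$0\le V(\pi)-A_s^\Gamma V(\pi)\le\sum_i\pi_i(s\Gamma_{ii})^{1/2},\qquad V\in\mathscr V. \tag{3.3}$$

Write $V^h=A^I_{h^2}V$, with $I$ the identity matrix. Then $0\le V-V^h\le h|\pi|$.

**LEMMA 3.2.** *Let $U=V^h$ with $V\in\mathscr V$, and let $\pi$ be a strictly positive probability vector. Then $b(q)=\langle\nabla U(\pi),\pi q\rangle-U(\pi q)$ is $(\pi,h)$-regular. At the point $\pi$,*

$$U-A_QU=\int b(q)\,d\nu,\qquad-\mathscr L^\Gamma U=\tfrac12\operatorname{tr}(B\Gamma),\qquad-\mathscr L^{\Gamma(Q)}U=N\int g(q)\,d\nu. \tag{3.4}$$

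PROOF. Concavity and homogeneity of $U$ give the qualitative properties, and (3.4) is immediate. With $Z$ standard normal in $\mathbb R^M$,

$$\partial_iU(\pi)=E\,(\partial_iV)\big(\pi\exp(hZ-h^2/2+h^2e_i)\big).$$

As a function of $\log\pi$, this is a Gaussian average, with standard deviation $h$, of a function with values in $[0,1]$. Its first and second partial derivatives are thus bounded by $1/h$ and $\sqrt2/h^2$. Since $\partial_ib(q)=\pi_i(\partial_iU(\pi)-\partial_iU(\pi q))$, the chain rule gives (3.2). □

So $b$ measures the gain from one actual observation, and $g$ the gain from its Gaussian counterpart. To compare the two, let $*$ be an index of largest weight $w_*$, and write

$$y=\sqrt{q_*},\qquad v_i=\sqrt{q_i}-y,\qquad\chi(v,y)=v^2\min(1,|v|/y),$$

with $\chi(v,0)=v^2$. Note that $g(q)=2v^\top Bv$.

**LEMMA 3.3.** *If $b$ is $(w,h)$-regular, then for all $q\in[0,\infty)^M$*

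$$|b(q)-g(q)|\le CM^2h^{-2}\sum_iw_i\,\chi(v_i,y).$$

PROOF. By homogeneity and continuity, assume $y=1$. Let $J=\{i\mid|v_i|>1/2\}$, and replace $q_i$ by $1$ for $i\in J$. This changes $b$ by at most $\sum_Jw_i|q_i-1|\le5\sum_Jw_iv_i^2$. It changes $g$ by at most

$$\frac4h\sum_{i\in J}\sum_j(w_i\wedge w_j)|v_iv_j|\le\frac{4M}h\sum_{i\in J}w_iv_i^2 .$$

Since $v_i^2\le2\chi(v_i,1)$ on $J$, it remains to treat the case $J=\emptyset$.

In that case $q-\mathbf 1=2v+v^2$. By Taylor's formula and (3.2), $|b(q)-2v^\top Bv|$ is at most

$$\frac Ch\sum_{i,j}(w_i\wedge w_j)|v_i|v_j^2+\frac C{h^2}\sum_{i,j,k}(w_i\wedge w_j\wedge w_k)|v_iv_jv_k|.$$

The inequality of arithmetic and geometric means bounds this by $CM^2h^{-2}\sum_iw_i|v_i|^3$. □

A Lindeberg condition would now make the integral of $\chi$ negligible. The next lemma achieves this instead by changing the selection. Put

$$\varphi(q)=\sum_i\sqrt{w_i}\,v_i^2,\qquad\bar\varphi=\int\varphi(q)\,d\nu.$$

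**LEMMA 3.4.** *Let $Q$ be a selection with $\bar\varphi\le\gamma/4$. There is a selection $Q'$ such that, for every $h\in(0,1]$ and every $(w,h)$-regular $b$,*

$$\int b(q')\,d\nu\ \vee\int g(q')\,d\nu\ \le\ \Big(\int b(q)\,d\nu\ \wedge\int g(q)\,d\nu\Big)+CM^2h^{-2}(\bar\varphi/\gamma)^{1/6}\,\bar\varphi. \tag{3.5}$$

PROOF. If $\bar\varphi=0$, take $Q'=Q$. Otherwise put

$$\eta=(\bar\varphi/\gamma)^{1/6},\qquad\sigma=\eta^{-2}\sum_iw_iv_i^2,\qquad s=\int\sigma\,d\nu\le\gamma\eta^4\le\gamma/2 .$$

Write $Q_i=(1-\gamma)P_i+\gamma H_i$ and $k_i=dH_i/d\nu$, so that $\gamma k_i\le q_i$. Define

$$q_i^\circ=q_i+\sigma,\qquad q_i'=q_i^\circ-sk_i.$$

Then $Q_i'=(1-\gamma)P_i+(\gamma-s)H_i+\sigma\nu$ belongs to $\mathscr Q_i$. We treat the addition and the subtraction in turn.

Where $\sigma=0$ we have $v=0$, and the following pointwise bounds are trivial. Elsewhere, $F(z)=(z^2+\sigma)^{1/2}$ satisfies $0\le F'\le1$ and $0\le F''\le\sigma^{-1/2}$ for $z\ge0$. Moreover,

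$$y^\circ\ge\sqrt\sigma,\qquad v_i^\circ=F(y+v_i)-F(y),\qquad\sqrt{w_i}\,|v_i|\le\eta\sqrt\sigma .$$

Hence $|v_i^\circ|\le|v_i|$ and

$$\sum_iw_i\chi(v_i^\circ,y^\circ)\le\sigma^{-1/2}\sum_iw_i|v_i|^3\le\eta\,\varphi(q). \tag{3.6}$$

Since $b$ is sublinear and $b(\mathbf 1)=0$, we have $b(q^\circ)\le b(q)$. By Lemma 3.3, therefore,

$$g(q^\circ)\le b(q)+CM^2h^{-2}\eta\,\varphi(q). \tag{3.7}$$

To compare $g(q^\circ)$ with $g(q)$, put $\lambda=F'(y)\in[0,1]$ and $e=v^\circ-\lambda v$. Then $|e_i|\le v_i^2/(2\sqrt\sigma)\le\eta|v_i|/(2\sqrt{w_i})$. Using $|B_{ij}|\le w_i^{3/4}w_j^{1/4}/h$, we obtain

$$g(q^\circ)-g(q)\le g(q^\circ)-\lambda^2g(q)=2e^\top B(v^\circ+\lambda v)\le\frac{2\eta}h\Big(\sum_iw_i^{1/4}|v_i|\Big)^2\le\frac{2M\eta}h\varphi(q). \tag{3.8}$$

For the subtraction, let $\rho_i=\sqrt{q_i^\circ}-\sqrt{q_i'}$. Then $0\le\rho_i\le sk_i/\sqrt{q_i}$, with $0/0=0$, and so

$$\int\rho_i^2\,d\nu\le s^2/\gamma\le\eta^2\bar\varphi .$$

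Thus $v'=v^\circ+r$, where $r_i=\rho_*-\rho_i$ and $\sum_iw_i\int r_i^2\,d\nu\le2\eta^2\bar\varphi$. We also have $\sum_iw_i\int(v_i^\circ)^2d\nu\le\bar\varphi$, and $z^\top Bz\le(M/h)\sum_iw_iz_i^2$ for every $z$. The Cauchy–Schwarz inequality gives

$$\int g(q')\,d\nu\le\int g(q^\circ)\,d\nu+CMh^{-1}\eta\bar\varphi. \tag{3.9}$$

Finally, $q_*'\ge q_*^\circ/2$, whence $\chi(v_i',y')\le C(\chi(v_i^\circ,y^\circ)+r_i^2)$. By (3.6) and Lemma 3.3,

$$\int|b(q')-g(q')|\,d\nu\le CM^2h^{-2}\eta\bar\varphi .$$

Together with (3.7)–(3.9), this proves (3.5). □

Selections with large $\bar\varphi$ will be handled by the concave function

$$\Psi(\pi)=\sum_{i<j}\sqrt{\pi_i\pi_j}\le M|\pi|/2 .$$

Put $\psi=\frac12\sum_{i<j}\sqrt{\pi_i\pi_j}\int(\sqrt{q_i}-\sqrt{q_j})^2d\nu$. Direct calculation, with $w=\pi$ and $\pi_*\ge1/M$, gives

$$\Psi-A_Q\Psi=\psi,\qquad-\mathscr L^{\Gamma(Q)}\Psi=N\psi,\qquad\bar\varphi\le2\sqrt M\,\psi. \tag{3.10}$$

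We also smooth in time. Fix a smooth probability density $\kappa$ supported in $(0,1)$. For a nonincreasing family $(V_t)$ in $\mathscr V$ and $\tau>0$, put

$$U_t=\int V^h_{t-\tau s}\,\kappa(s)\,ds. \tag{3.11}$$

Lemma 3.2 applies to each $U_t$. With an absolute constant $C_0$,

$$|\partial_tU_t|\le C_0|\pi|/\tau,\qquad|\partial_t^2U_t|\le C_0|\pi|/\tau^2. \tag{3.12}$$

If $A$ is one of the operators (2.6), (2.7) and $V_{t+s}\ge AV_t$ for all $t$, then also $U_{t+s}\ge AU_t$.

Suppose in addition that $V_t=R_0$ for $t\le0$, and let $a,c\ge0$. The following criterion will be used twice:

$$\begin{gathered}\hat U_t=U_t+a\Psi+(h+ct^+)|\pi|\ \text{ is a supersolution}\\ \text{if }\ \partial_t\hat U_t\ge\mathscr L^\Gamma\hat U_t\ \text{ for all }t>0,\ \Gamma\in\mathscr C.\end{gathered} \tag{3.13}$$

Indeed, $\hat U_t\ge R_0$ for $t\le0$, and for $t<0$ the differential inequality holds by concavity. Hence $r\mapsto A^\Gamma_{s-r}\hat U_{t+r}$ is nondecreasing on $[0,s]$. Differentiation under the expectation is justified because the derivatives in $t$ and $\log\pi$ are $O(|\pi|)$.

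Let $\mathfrak B$ be the compact set of positive semidefinite matrices $B$ with $B\mathbf 1=0$ and all $|B_{ij}|\le1$.

**LEMMA 3.5.** *The functions $V_t^{\mathscr C}$ belong to $\mathscr V$, equal $R_0$ for $t\le0$, and are nonincreasing and continuous in $t$. If $|G_{\mathscr C}-G_{\mathscr C'}|\le\Delta$ on $\mathfrak B$, then $|V_1^{\mathscr C}-V_1^{\mathscr C'}|\le2\sqrt\Delta\,|\pi|$.*

PROOF. Write $V=V^{\mathscr C}$. Each of the following families is a supersolution:

$$R_0,\qquad V_{t-r}\quad(r\ge0),\qquad V_t(a\pi)+|(\mathbf 1-a)\pi|\quad(a\in[0,1]^M).$$

So each dominates $V_t$. The first two give the initial values and monotonicity in $t$. The third gives (2.5), since a nonnegative concave homogeneous function is coordinatewise nondecreasing. Continuity follows from $V_t\ge V_{t+s}\ge A_s^\Gamma V_t$ and (3.3).

For the last assertion assume $0<\Delta\le1$, and smooth $V$ by (3.11). Since $hB\in\mathfrak B$, we have at $|\pi|=1$

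$$\partial_tU_t\ge-G_{\mathscr C}(B)\ge-G_{\mathscr C'}(B)-\Delta/h .$$

By (3.13), $V_1^{\mathscr C'}\le V_{1-\tau}+h+\Delta/h$. Let $\tau\to0$, take $h=\sqrt\Delta$, and exchange $\mathscr C$ and $\mathscr C'$. □

The last lemma permits passage to infinite parameter sets. Write $d_H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$.

**LEMMA 3.6.** *Let $\sqrt N\,d_H(P,P')\le\alpha\le1$. Put $\delta'=(\sqrt\delta+\alpha/\sqrt N)^2$ if $\delta>0$, and $\delta'=0$ if $\delta=0$. Every law in $\mathscr W^N(\mathscr U_{\epsilon,\delta}(P))$ is within total variation distance $\alpha$ of a law in $\mathscr W^N(\mathscr U_{\epsilon,\delta'}(P'))$.*

PROOF. Let $Q\in\mathscr U_{\epsilon,\delta}(P)$, and let $dQ/dP$ be the density of its absolutely continuous part. Put $a=(1-\epsilon)\wedge dQ/dP$ on $\{p>0\}$, and $a=1-\epsilon$ elsewhere. Then $Q$ arises from $P$ by keeping $x$ with probability $a(x)$ and otherwise redrawing it from a suitable law.

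Apply the same randomization to $P'$ and call the result $Q'$. Then $Q'\ge aP'$. By the triangle inequality in $L^2$, $\int(1-\epsilon-a)\,dP'\le\delta'$; for $\delta=0$ the integrand vanishes almost everywhere. So $Q'\in\mathscr U_{\epsilon,\delta'}(P')$. Randomization does not lower affinities, so that of $Q$ and $Q'$ is at least $1-\alpha^2/(2N)$.

Do this for every conditional law. Jointly measurable densities exist because $\mathscr B$ is countably generated. The two joint laws have affinity at least $1-\alpha^2/2$, hence total variation distance at most $\alpha$. □

## 4. The main results.

The first theorem says that, for large $m$, the model enters the risks (2.3) only through the set $\mathscr C_N$ of its scaled affinity matrices.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, in the model (2.1) with nonanticipating laws, and for every decision problem with losses in $[0,1]$,*

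$$\sup_{|\pi|=1}\big|R_N(\pi)-V_1^{\mathscr C_N}(\pi)\big|\le CM^2m^{-1/21}. \tag{4.1}$$

*In particular, the minimax risk differs from $\max_{|\pi|=1}V_1^{\mathscr C_N}(\pi)$ by at most $CM^2m^{-1/21}$. If $a\in\mathbb R^M$ satisfies $\langle\pi,a\rangle\ge V_1^{\mathscr C_N}(\pi)$ for all $\pi$, then some procedure has $r_i(T)\le a_i+CM^2m^{-1/21}$ for all $i$.*

PROOF. By (2.4) it suffices to prove (4.1). Put

$$h=C_1Mm^{-1/21},\qquad\tau=h^2,$$

with a large absolute constant $C_1$. We may assume $h\le1/4$, since (4.1) is otherwise trivial. As $N\ge m$, we have $N\tau\ge1$ and $1/(N\tau^2)\le h$. Write $V_t=V_t^{\mathscr C_N}$.

We begin with a comparison for one step. Let $b$ and $g$ come from Lemma 3.2, and let $c\le C_0h^{-2}$. We claim:

$$\begin{gathered}\text{if }N\textstyle\int g\,d\nu\ge c\text{ for all selections, then }N(\int b\,d\nu+h\psi)\ge c\text{ for all selections,}\\ \text{and the same holds with }b\text{ and }g\text{ exchanged.}\end{gathered} \tag{4.2}$$

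For a selection with $Nh\psi\ge C_0h^{-2}$ this is clear, because $b,g\ge0$. For any other selection, (3.10) gives

$$\bar\varphi/\gamma\le2C_0\sqrt M\,h^{-3}/m\le2C_0C_1^{-21}M^{-20}h^{18}.$$

So Lemma 3.4 applies with $w=\pi$. Using (3.10) again, the error term in (3.5) is at most $CC_1^{-7/2}h\psi$. This is at most $h\psi$ if $C_1$ is large enough. Applying the hypothesis of (4.2) to $Q'$ proves the claim.

For the upper bound on the risk, let $U_t$ be the smoothing (3.11) of $V_t$. Since $U_{t+s}\ge A_s^{\Gamma(Q)}U_t$, (3.4) gives $N\int g\,d\nu\ge-\partial_tU_t$ for every selection. By (4.2), (3.10) and (3.12),

$$S(U_t+h\Psi)\le U_t+h\Psi+N^{-1}\partial_tU_t\le U_{t+1/N}+h\Psi+Ch|\pi|/N .$$

Now $R_0\le U_0+h|\pi|$, and $U_t\le V_1$ for $t\ge1+\tau$. Iterating and using Lemma 3.1, we find

$$R_{n_+}\le V_1+CMh|\pi|,\qquad n_+=\lceil(1+\tau)N\rceil. \tag{4.3}$$

For the lower bound, let $U_t$ instead be the smoothing of the family $R_{\lfloor Nt\rfloor\vee0}$. Then $U_{t+1/N}\ge A_QU_t$ for every selection. At $|\pi|=1$ this gives

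$$N\int b\,d\nu\ge N(U_t-U_{t+1/N})\ge-\partial_tU_t-C_0h .$$

By (4.2), with $b$ and $g$ exchanged,

$$\mathscr L^{\Gamma(Q)}(U_t+h\Psi)\le\partial_tU_t+C_0h|\pi|$$

for every selection. By (3.13), $U_t+h\Psi+(h+C_0ht^+)|\pi|$ is a supersolution. Therefore

$$V_1\le R_{n_-}+CMh|\pi|,\qquad n_-=\lfloor(1-\tau)N\rfloor. \tag{4.4}$$

Finally, $R_{n_+}\le R_N\le R_{n_-}$, and (3.1) gives $R_{n_-}-R_{n_+}\le Ch\sqrt{\log M}\,|\pi|$. With (4.3) and (4.4), this proves (4.1). □

For families indexed by an arbitrary set we obtain the following version.

**THEOREM 4.1 A.** *Let $\{P_\theta\mid\theta\in\Theta\}$ be any family, with nonanticipating laws from $\mathscr U_{\gamma,0}(P_\theta)$ and losses $L_\theta$ in $[0,1]$. Suppose there are $\theta_1,\dots,\theta_M\in\Theta$ such that every $\theta$ has an index $i$ with*

$$\sqrt N\,d_H(P_\theta,P_{\theta_i})\le\alpha,\qquad\sup|L_\theta-L_{\theta_i}|\le\alpha.$$

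*Then the minimax risk over $\Theta$ is within $2\alpha+CM^2m^{-1/21}$ of $\max_{|\pi|=1}V_1^{\mathscr C_N}(\pi)$, computed for $\theta_1,\dots,\theta_M$.*

PROOF. We may assume $\alpha\le1$. By Lemma 3.6, the risk of any procedure at $\theta$ exceeds its risk at $\theta_i$ by at most $2\alpha$. Apply Theorem 4.1. □

REMARK. The approximation fails for every fixed $m$. Let $\Omega=\{0,1\}$ and $\gamma=m/N$. Take simple hypotheses with $P_1\{1\}=0$ and $(1-\gamma)P_2\{1\}=\lambda/N$, where $\lambda>m$, and use zero-one loss with equal weights.

The selection with $Q_1\{1\}=m/N$ and $Q_2\{1\}=\lambda/N$ shows that, as $N\to\infty$, the Gaussian value is at least $\Phi(\sqrt m-\sqrt\lambda)+o(1)$. Here $\Phi$ is the standard normal distribution function, and $\Phi(\sqrt m-\sqrt\lambda)=\exp(-\lambda/2+o(\lambda))$ as $\lambda\to\infty$.

Now decide for the second hypothesis when there are more than $\lambda/10$ ones. By stochastic comparison with binomial laws and Chernoff's bound, both limiting error probabilities are at most $\exp(-2\lambda/3)$ for large $\lambda$.

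The next theorem is a lower bound that needs no dependence among the outliers. Note that $(A_Q)^NR_0$ is the Bayes risk of the product experiment $(Q_1^N,\dots,Q_M^N)$.

**THEOREM 4.2.** *For every selection $Q$ there is a selection $Q'$ such that, for all decision problems with losses in $[0,1]$ and all $|\pi|=1$,*

$$(A_{Q'})^NR_0(\pi)\ge A_1^{\Gamma(Q)}R_0(\pi)-CM^2m^{-1/21}.$$

PROOF. Put $h=M^2m^{-1/21}$ and $\Gamma=\Gamma(Q)$. We may assume that $h$ is below a small absolute constant, so that $m$ is large.

Join $i$ and $j$ if $Nd_H^2(Q_i,Q_j)\le2\log m$, and consider the connected components $J$. By superadditivity, and by (2.5) applied to the component of the largest coordinate of $\pi$,

$$0\le R_0(\pi)-\sum_JR_0(\pi1_J)\le{\sum}'\sqrt{\pi_i\pi_j}.$$

Here $\sum'$ runs over pairs in different components. The operator $A_1^\Gamma$ multiplies each of its terms by $\exp(-Nd_H^2(Q_i,Q_j)/2)\le1/m$. At a cost of $M/m$, we may therefore treat the components separately. So assume there is only one. Then $Nd_H^2(Q_i,Q_j)\le2M^2\log m$ for all $i,j$.

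Take $w_i=1/M$. Then $N\bar\varphi\le2M^{5/2}\log m\le m/4$. Let $Q'$ be given by Lemma 3.4. For every function $b$ from Lemma 3.2, $b/M$ is $(w,h)$-regular. Consequently

$$N\int b(q')\,d\nu-N\int g(q)\,d\nu\le CM^3h^{-2}(M^{5/2}\log m)^{7/6}m^{-1/6}\le Ch .$$

Let $\tau=m^{-1/4}$, and let $U_t$ be the smoothing (3.11) of $A^\Gamma_{(t+\tau)^+}R_0$. For $t\ge0$ it satisfies $\partial_tU_t=\mathscr L^\Gamma U_t$. By (3.4) and (3.12),

$$A_{Q'}U_t\ge U_{t+1/N}-Ch|\pi|/N .$$

As $R_0\ge U_0$, it follows that $(A_{Q'})^NR_0\ge U_1-Ch|\pi|$. Finally, translate the Gaussian means so that one of them is zero. Then (3.3) gives

$$U_1\ge A_1^\Gamma R_0-\big(h+(8\tau M^2\log m)^{1/2}\big)|\pi|\ge A_1^\Gamma R_0-Ch|\pi|.\qquad\square$$

REMARKS. 1. The same hypothesis may be listed several times. So, under i.i.d. contamination, any $M$ laws from the neighborhoods of any model yield a Gaussian shift whose minimax risk is a lower bound, up to $CM^2m^{-1/21}$.

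2. For $M=2$, let $d=\inf_Q2\sqrt N\,d_H(Q_1,Q_2)$. Binary Gaussian shifts are ordered by the distance of their means, so $V_1^{\mathscr C_N}$ is the Bayes risk for $\mathscr N(0,1)$ against $\mathscr N(d,1)$. Theorems 4.1 and 4.2 then match. The i.i.d., independent and nonanticipating risks agree as $m\to\infty$.

3. For $M=3$ they need not agree. Let $\Omega=\{-1,1\}$ and $\gamma=N^{-1/2}$, and take simple hypotheses with means $-3N^{-1/2}$, $0$ and $3N^{-1/2}$. Decide whether the middle one holds, with zero-one loss and $\pi=(\frac14,\frac12,\frac14)$. The limiting drifts available to $Y_t=N^{-1/2}\sum_{n\le Nt}x_n$ fill $[-4,-2]$, $[-1,1]$ and $[2,4]$.

The limiting Bayes test of the drifts $\pm1$ against $\pm2$, with equally likely signs, rejects when $|Y_1|>c$ for some $c>0$. Let $\beta$ be its Bayes risk. Under independent contamination this test guarantees $\beta$ in the limit.

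Now let nature, under the middle hypothesis and with probability $s$, switch at time $\frac12$ to the drift $\operatorname{sign}Y_{1/2}$. The switch strictly raises the probability of $|Y_1|>c$. The limiting Bayes risk is the integral of the minimum of two weighted densities of $(Y_{1/2},Y_1)$. Ties are null at $s=0$, so its right derivative there is positive. Hence $\liminf_NR_N(\pi)>\beta$.

We turn to smooth families. Let $\Theta\subset\mathbb R^k$ be open, fix $\theta\in\Theta$, and write $P=P_\theta$ and $E=E_P$. As in [18], assume that $P_\zeta\ll P$ for $\zeta$ near $\theta$, and that for some $\Lambda\in L^2(P)^k$

$$\big\|(dP_{\theta+u}/dP)^{1/2}-1-\tfrac12u^\top\Lambda\big\|_{L^2(P)}=o(\|u\|). \tag{4.5}$$

This implies $E\Lambda=0$. Let the radii satisfy

$$\sqrt N\epsilon_N\to\epsilon,\qquad\sqrt N\delta_N\to\delta,\qquad0<\epsilon+\delta<\infty. \tag{4.6}$$

Put $\mathscr W_{N,u}=\mathscr W^N(\mathscr U_{\epsilon_N,\delta_N}(P_{\theta+u/\sqrt N}))$ and

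$$\mathscr K=\{\omega\in L^\infty(P)\mid E\omega=0,\ E(\omega+\epsilon)^-\le\delta\}.$$

For $F=\{u_1,\dots,u_M\}\subset\mathbb R^k$, let $\mathscr C_F$ consist of the Gram matrices $(Ef_if_j)$ of all vectors $f$ of the form

$$f_i=u_i^\top\Lambda+\omega_i,\qquad\omega_i\in\mathscr K. \tag{4.7}$$

Given a loss $\ell$, the value $V_1^{\mathscr C_F}$ is formed with $R_0(\pi)=\inf_d\sum_i\pi_i\ell(d-u_i)$. It does not depend on $N$.

**THEOREM 4.3.** *Assume (4.5) and (4.6), and let $\ell:\mathbb R^k\to[0,1]$ be uniformly continuous. For every $0<K<\infty$,*

$$\lim_{N\to\infty}\ \inf_T\ \sup_{\|u\|\le K}\ \sup_{W\in\mathscr W_{N,u}}E_W\,\ell\big(\sqrt N(T-\theta)-u\big)=\sup_F\ \max_{|\pi|=1}V_1^{\mathscr C_F}(\pi),$$

*where $T$ runs over all randomized estimators and $F$ over the finite subsets of $\{\|u\|\le K\}$.*

PROOF. Fix $F$, and let $\mathscr C_N$ belong to the corresponding $M$ neighborhoods. We first show that

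$$G_{\mathscr C_N}(B_N)\to G_{\mathscr C_F}(B)\qquad\text{whenever }B_N\to B\text{ in }\mathfrak B. \tag{4.8}$$

Write $p_i=dP_{\theta+u_i/\sqrt N}/dP$.

Given $\omega_i\in\mathscr K$ and $0<c<1$, consider the $P$-densities

$$q_i=p_i\big(1+cN^{-1/2}(\omega_i-Ep_i\omega_i)\big).$$

They form a selection for large $N$. For $\delta>0$ this follows from $E(c\omega_i+\epsilon)^-\le c\delta<\delta$, and for $\delta=0$ from $c\omega_i\ge-c\epsilon>-\epsilon$. By (4.5), $2\sqrt N(\sqrt{q_i}-1)\to u_i^\top\Lambda+c\omega_i$ in $L^2(P)$. Using $B_N\mathbf 1=0$ and letting $c\to1$, we get $\limsup_NG_{\mathscr C_N}(B_N)\le G_{\mathscr C_F}(B)$.

For the reverse inequality, let $z$ be the element of least norm in the $L^2$-closure of the convex set of all $B^{1/2}f$, with $f$ as in (4.7). Put $\phi=B^{1/2}z$. Then

$$G_{\mathscr C_F}(B)=\tfrac12\|z\|^2,\qquad E\phi=0,\qquad\sum_i\phi_i=0,\qquad E\phi^\top f\ge\|z\|^2$$

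for all such $f$. The set $\mathscr K$ contains $(\epsilon+\delta)\rho-\epsilon-\delta\rho'$ for all bounded probability densities $\rho,\rho'$. Hence each $\phi_i$ is essentially bounded below. Since their sum vanishes, all of them are bounded, and

$$\sum_i\big[u_i^\top E\Lambda\phi_i+(\epsilon+\delta)\operatorname{ess\,inf}\phi_i-\delta\operatorname{ess\,sup}\phi_i\big]\ge\|z\|^2. \tag{4.9}$$

As $z$ takes values in the range of $B^{1/2}$, we can write $\phi=Ba$ with $a$ bounded and $Ea^\top Ba=\|z\|^2$.

Take any sequence of selections, and let $q_i$ be the $P$-density of the absolutely continuous part of $Q_i$. Then $E|q_i-1|=O(N^{-1/2})$. So the set $\Omega_N$ on which all $|q_i-1|\le N^{-1/4}$ has probability tending to one. The functions

$$\tilde f_i=2\sqrt N(\sqrt{q_i}-1)1_{\Omega_N}$$

are bounded in $L^1(P)$, and differ from $\sqrt N(q_i-1)1_{\Omega_N}$ by $o(1)$ in that space. Therefore

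$$\begin{aligned}\tfrac12\operatorname{tr}(B_N\Gamma(Q))&\ge\tfrac12E\tilde f^\top B_N\tilde f\ge Ea^\top B_N\tilde f-\tfrac12Ea^\top B_Na\\&=\sum_i\sqrt N\,E\big[\phi_i(q_i-1)1_{\Omega_N}\big]-\tfrac12\|z\|^2+o(1).\end{aligned}$$

The function $q_i-(1-\epsilon_N)p_i$ has positive part of mass at most $\epsilon_N+\delta_N$, and negative part of mass at most $\delta_N$. Moreover, $\sqrt N((1-\epsilon_N)p_i-1)\to u_i^\top\Lambda-\epsilon$ in $L^1(P)$. Since $\phi_i$ is centered, $\operatorname{ess\,inf}\phi_i\le0\le\operatorname{ess\,sup}\phi_i$. So the lower limit of the last sum is at least the left side of (4.9). This proves (4.8).

Because $\mathfrak B$ is compact, (4.8) implies uniform convergence on $\mathfrak B$. Also $m=N(\epsilon_N+\delta_N)\to\infty$. By Theorem 4.1 and Lemma 3.5, the minimax risk over $F$ tends to $\max_\pi V_1^{\mathscr C_F}(\pi)$, for any radii that satisfy (4.6). This gives the lower bound in the theorem.

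For the upper bound, fix $0<\alpha\le1$. By (4.5) and the uniform continuity of $\ell$, there is a finite $F$ in the ball with the following property. For all large $N$, each $\|u\|\le K$ has a $u_i\in F$ with

$$\sqrt N\,d_H\big(P_{\theta+u/\sqrt N},P_{\theta+u_i/\sqrt N}\big)\le\alpha,\qquad\sup_d|\ell(d-u)-\ell(d-u_i)|\le\alpha .$$

The enlarged radii $\delta'_N$ of Lemma 3.6 still satisfy (4.6), with the same $\delta$. Take estimators that are asymptotically minimax over $F$ for these radii. By Lemma 3.6, their risk over the ball is at most $\max_\pi V_1^{\mathscr C_F}(\pi)+2\alpha+o(1)$. Let $\alpha\to0$. □

REMARK. The constant of [18] is recovered from two local points. Let $k=1$ and $F=\{-\tau,\tau\}$, with $\epsilon+2\delta<2\tau E\Lambda^+$. The differences $\omega_1-\omega_2$ are exactly the bounded centered functions whose positive part has mean at most $\epsilon+2\delta$. By the projection formula [19, Theorem 4.4], the infimum of $\|f_1-f_2\|$ is $2\tau\sigma^*$, where $\sigma^*$ is the standard deviation of Rieder's truncated logarithmic derivative. The Gaussian minimax risk for testing between the two points is thus $\Phi(-\tau\sigma^*)$.

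For more points the $\phi_i$ in (4.9) are still bounded. They depend, however, on the matrix $B$, which varies with the loss, the remaining time and the current posterior.
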